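\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Err}{Err}

\title{Long-Horizon Asymptotics of Q-learning with Neural Networks:\\ An Exponential Threshold for the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a finite-horizon Q-network can require a number of hidden units $N$ that is exponential in the horizon $J$, although its infinite-width limit converges for every horizon and every discount factor $\gamma$. The network has one shared hidden layer and one output head per time step. We show that its linear stability at the Bellman solution is governed by infinite-horizon Q-learning with all \emph{complex} discount factors of modulus at most $\gamma N^{-1/(2J)}$. This gives a sharp critical width $\rho_*^{2J}$, with $\rho_*$ explicit. For the stochastic algorithm with $K$ actions and random initialization, the width $(\gamma^2K)^{(1+\varepsilon)J}$ suffices in every problem with $\gamma^2K>1$. We also construct a two-state problem in which both the finite-horizon and the infinite-horizon limit equations converge, while the training time jumps from $O(\log N)$ to at least $N^{1/4-o(1)}$ as the width drops below an exponential threshold.
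\end{abstract}

\section{Introduction}

Q-learning with function approximation can be unstable because the network is trained on its own predictions. A finite time horizon appears to remove this feedback: the values at time $j$ are trained on the values at time $j+1$, and the terminal values are known. This idea underlies fixed-horizon temporal difference learning \cite{DeAsis}, chained value functions \cite{Schmitt} and iterated shared Q-networks \cite{Vincent}. Neural implementations commonly use several output heads on a shared representation.

Sirignano and Spiliopoulos \cite{SS} analyzed such a network in the kernel scaling of \cite{NTK}. For a fixed horizon $J$, they proved that it converges to an ordinary differential equation (ODE) as the width $N$ grows. They also proved that this ODE converges to the Bellman solution for every $\gamma\in(0,1]$, whereas their infinite-horizon result needs $\gamma$ to be small. The reason is that the interactions between different heads average out, which makes the ODE triangular. At finite width those interactions have size $N^{-1/2}$. We ask how large $N$ must be, in terms of $J$, for the stability of the triangular system to pass to the network.

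The answer comes from a feedback loop. An oscillating error in the last head can be amplified by a factor $\rho_*^{J}$ on its way to the first head. It then returns to the last head through the shared layer, attenuated by $N^{-1/2}$. The loop is unstable when $N$ is below $\rho_*^{2J}$. We make this precise in three ways.
\begin{itemize}
\item We identify the outer boundary of the spectrum of the finite-width Jacobian (Theorem \ref{T:spec}). When $N$ is subexponential in $J$, the finite horizon gives no gain in linear stability over the infinite horizon.
\item For the stochastic algorithm we prove convergence above an exponential width (Theorem \ref{T:conv}). Below $\rho_*^{2J}$ we prove that it cannot settle without first accumulating a polynomially large error (Theorem \ref{T:fail}). The same obstruction holds without sampling noise.
\item In a two-state example the two thresholds are arbitrarily close, and the infinite-horizon ODE is globally convergent (Theorem \ref{T:ex}). There, the finite horizon creates an instability that the infinite-horizon problem does not have.
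\end{itemize}

The closest earlier results are \cite{SS}, where $J$ is fixed, and \cite{DeAsis,Schmitt}, which prove convergence for linear approximators with separate weights for each step. The result of \cite{DeAsis} for general approximators assumes that every head makes a definite amount of progress. The role of the kernel in the divergence of Q-learning is discussed in \cite{Achiam}. Error amplification that is exponential in the horizon is known to cause sample complexity lower bounds in offline learning \cite{WFK}. Here the samples are unlimited, the kernel has full rank, and the cost is paid in width. For the breakdown of infinite-width limits in long linear recurrences, see \cite{Seleznova}.

Two ideas are borrowed. The first is that a tiny perturbation moves the spectrum of a triangular Toeplitz matrix to a curve determined by its symbol; see \cite{TE,DH,Basak}. Our perturbation is a structured sample covariance matrix acting on a block system, and we give a direct proof for it. The second is the hierarchy of higher-order kernels of \cite{HY}, together with the cancellation that makes the kernel move by only $O(1/N)$ \cite{HY,DG}. We refine this to follow each head separately.

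Section \ref{S:alg} describes the algorithm, Section \ref{S:main} states the main results, and Section \ref{S:ex} presents the example. Sections \ref{S:conv}--\ref{S:span} contain the proofs, and Section \ref{S:end} concludes.

\section{Q-learning Algorithm}\label{S:alg}

\subsection{The finite time horizon setting}

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions. Put $\mathcal Z=\mathcal X\times\mathcal A\subset\R^d$, $M=|\mathcal Z|$ and $K=|\mathcal A|$. With transition probabilities $p$, rewards $r$ and $\gamma\in(0,1]$, the Bellman solution $V=(V^0,\dots,V^{J-1})\in\R^{JM}$ is given by
\[
V^J(x,a)=r(J,x),\qquad V^j=T_jV^{j+1},\qquad (T_ju)(\zeta)=r(j,\zeta)+\gamma\sum_{x}p(x|\zeta)\max_a u(x,a).
\]
Superscripts index the heads. By convention, component $J$ of a value function is $V^J$, and component $J$ of a difference of value functions is zero.

The network and its training are those of \cite[Section 3.2]{SS}:
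\[
Q^j(\zeta;\theta)=\frac1{\sqrt N}\sum_{i=1}^Nc^{i}_j\,\sigma(w^i\cdot\zeta),\qquad \theta=(c^i,w^i)_{i\le N}\in\R^{N(J+d)}.
\]
Step $k$ uses a fresh episode $\zeta_{k,j}=(x_{k,j},a_{k,j})$ with uniformly random actions. With $Q_k=Q(\theta_k)$, the update is
\begin{equation}\label{alg}
\theta_{k+1}=\theta_k+\eta\,DQ(\theta_k)^{\top}d_k,\qquad
d_k^j=\Big(r(j,\zeta_{k,j})+\gamma\max_aQ_k^{j+1}(x_{k,j+1},a)-Q_k^j(\zeta_{k,j})\Big)\one_{\zeta_{k,j}} .
\end{equation}
Training time is $t=k\eta$, and $Q(t)=Q_{\lfloor t/\eta\rfloor}$. Episodes start from the stationary law $\pi$ of the state chain. We write $\pi(x,a)=\pi(x)/K$ and $\Pi=\operatorname{diag}(\pi(\zeta))$. If $\mathcal F_k$ denotes the history before episode $k$, then
\[
\E[d_k\mid\mathcal F_k]=\Phi(Q_k),\qquad \Phi(h)^j=\Pi\,(T_jh^{j+1}-h^j).
\]
Letting $\eta\to0$ at fixed width gives the \emph{noise-free flow}
\begin{equation}\label{flow}
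\dot\theta_t=DQ(\theta_t)^\top\Phi(Q(\theta_t)).
\end{equation}

\subsection{The kernel and the limit equation}

Define the $M\times M$ matrices
\[
S^0(w)_{\zeta\zeta'}=\sigma(w\cdot\zeta)\sigma(w\cdot\zeta'),\qquad S^1(w)_{\zeta\zeta'}=\sigma'(w\cdot\zeta)\sigma'(w\cdot\zeta')\,\zeta\cdot\zeta'.
\]
Let $\nu_k$ be the empirical measure of the neurons $(c^i_k,w^i_k)$. The kernel $\Theta_k=DQ(\theta_k)DQ(\theta_k)^\top$ equals $\la\kappa,\nu_k\ra$, where $\kappa$ has the blocks
\[
\kappa^{jm}(c,w)=\one_{j=m}S^0(w)+c_jc_mS^1(w).
\]
Under Assumption \ref{A:1} below, $\E\Theta_0=\bA:=I_J\otimes A$ with $A=\E[S^0(w)+c_0^2S^1(w)]$. The limit equation of \cite{SS} is
\begin{equation}\label{ode}
\dot h_t=\bA\Phi(h_t).
\end{equation}
We set $B=A\Pi$. This matrix is self-adjoint and positive in $L^2(\pi)$.

\section{Main results}\label{S:main}

The sets $\mathcal X,\mathcal A$ and the quantities $p,\gamma,\sigma$ are fixed, while $N\to\infty$ and $J=J_N$. ``With high probability'' means with probability tending to one. We use $|\cdot|$ for Euclidean and operator norms.

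\begin{assumption}\label{A:1} The following conditions hold throughout.
\begin{itemize}
\item Under uniformly random actions the state chain is irreducible and aperiodic. The rewards are bounded uniformly in $j$ and $J$.
\item The activation $\sigma$ and each of its derivatives are bounded.
\item The initial weights $c^i_j$ and $w^i$ are independent. The $c^i_j$ have a fixed symmetric density with bounded support, and the $w^i$ have a fixed positive density. The matrix $A$ is positive definite.
\item $\log J=o(\log N)$, and $\eta=N^{-\beta}$ with $1\le\beta<2$.
\end{itemize}
\end{assumption}

The learning rate in \cite{SS} corresponds to $\beta=1$. The lower bounds need some nondegeneracy.

\begin{assumption}\label{A:2} There are $\Delta>0$, $J_0\ge1$ and a policy $g$, independent of $J$, such that:
\begin{itemize}
\item[(i)] For $j<J$, the function $V^j(x,\cdot)$ has a maximizer $g_j(x)$ whose value exceeds all others by at least $\Delta$. Moreover, $g_j=g$ for $j\le J-J_0$.
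\item[(ii)] The matrices $S^1(w)$, $w\in\R^d$, span the symmetric $M\times M$ matrices.
\item[(iii)] For all $j<J$ and $\zeta$, the variance of $\max_aV^{j+1}(x,a)$ under $x\sim p(\cdot|\zeta)$ lies in $[\Delta,1/\Delta]$.
\end{itemize}
\end{assumption}

For fixed running and terminal rewards and $\gamma<1$, value iteration converges. Condition (i) then only requires unique optimal actions in the finite- and infinite-horizon problems. Condition (ii) is covered by the next lemma, which is proved in Section \ref{S:span}.

\begin{lemma}\label{L:span}
Let $\sigma=\tanh$. Suppose that no two points of $\mathcal Z$ are orthogonal and that every set of at most three is linearly independent. Then Assumption \ref{A:2}(ii) holds and $A$ is positive definite.
\end{lemma}

\subsection{Stability of the Bellman solution}

Let $G=D\Phi(V)$. At a parameter $\theta$ with $Q(\theta)=V$ and kernel $\Theta$, the Jacobian of \eqref{flow} is $DQ^\top G\,DQ$. It has the same nonzero eigenvalues as $\Theta G$. At infinite width, $\bA G$ is block triangular with spectrum $\spec(-B)$, so it is stable for every $J$.

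Define $(Pu)(\zeta)=\sum_xp(x|\zeta)u(x,g(x))$ and
\[
H(\lambda)=\gamma(\lambda+B)^{-1}BP,\qquad \varrho(\lambda)=\text{spectral radius of }H(\lambda),\qquad \rho_*=\sup_{\Real\lambda\ge0}\varrho(\lambda).
\]

\begin{theorem}\label{T:spec}
Let Assumptions \ref{A:1} and \ref{A:2}(i),(ii) hold, and suppose that $N^{1/(2J)}\to q\in[1,\infty]$. Put
\[
\Lambda=\bigcup_{z\in\mathbb C,\ |z|\le\gamma/q}\spec\big(B(zP-I)\big).
\]
Fix $\varepsilon,\delta>0$. With high probability, the following holds for every matrix $\Theta$ with $|\Theta-\Theta_0|\le N^{-1/2-\delta}$:
\begin{itemize}
\item every eigenvalue of $\Theta G$ is within $\varepsilon$ of $\Lambda$;
\item every point of $\partial\Lambda$ is within $\varepsilon$ of an eigenvalue of $\Theta G$.
\end{itemize}
In particular, the largest real part of an eigenvalue converges in probability to $\max\Real\Lambda$. This number is negative if $q>\rho_*$ and positive if $q<\rho_*$.
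\end{theorem}

Thus, when $\rho_*>1$, the critical width is $\rho_*^{2J(1+o(1))}$. By Lemma \ref{L:kernel}(b), the matrices $\Theta$ in the theorem include every kernel that training can reach while its accumulated temporal difference error is below $N^{1/4-\delta}$.

\begin{remark}
The matrix $B(\gamma P-I)$ is the Jacobian of the infinite-horizon ODE of \cite{SS} at a Bellman solution with policy $g$. If $N$ is subexponential in $J$, then $q=1$ and $\Lambda$ contains its spectrum. The set $\Lambda$ also contains the spectra for all discount factors $\gamma e^{i\vartheta}$, so the finite-horizon network can be less stable. The effect is caused by training a shared layer. If that layer is frozen, the kernel is block diagonal and the Jacobian remains triangular at finite width.
\end{remark}

\subsection{Training from the random initialization}

For $\rho\ge1$ let $\|\psi\|_\rho^2=\sum_{j<J}\rho^{2(j-J)}|\psi^j|^2$. Consider the forced limit equation
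\begin{equation}\label{forced}
\dot\psi_t=\bA\Phi(V+\psi_t)+e_t .
\end{equation}
We call \eqref{ode} \emph{$\rho$-stable} if there are $\omega,C>0$, independent of $J$, such that all solutions of \eqref{forced} satisfy
\begin{equation}\label{stable}
\|\psi_t\|_\rho^2\le Ce^{-\omega t}\|\psi_0\|_\rho^2+C\int_0^te^{-\omega(t-s)}\|e_s\|_\rho^2\,ds .
\end{equation}

\begin{theorem}\label{T:conv}
Let Assumption \ref{A:1} hold. Equation \eqref{ode} is $\rho$-stable for every $\rho\ge1$ with $\rho>\gamma\sqrt K$. If it is $\rho$-stable and $\rho^{2J}\le N^{1-\delta}$ for some $\delta\in(0,1)$, then there is $C<\infty$ such that, with high probability,
\[
|Q(t)-V|\le N^{-\delta/4}\qquad\text{for all }C\log N\le t\le N^{\delta/8}.
\]
\end{theorem}

For the converse, define the settling time and the accumulated error by
\[
\tau=\inf\Big\{t:\sup_{t\le s\le t+\log^3N}|Q(s)-V|_\infty\le\varepsilon_0\Big\},\qquad
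\Err(t)=\int_0^t\big(1+|Q(s)-V|_\infty\big)ds .
\]
Here $\varepsilon_0>0$ is a small constant that depends only on the problem and is fixed in Section \ref{S:fail}.

\begin{theorem}\label{T:fail}
Let Assumptions \ref{A:1} and \ref{A:2} hold, and suppose that $\limsup N^{1/(2J)}<\rho_*$.
\begin{itemize}
\item[(a)] For every $a<(2-\beta)/4$, the algorithm \eqref{alg} has $\Err(\tau)\ge N^a$ with high probability.
\item[(b)] For every $a<1/4$, the flow \eqref{flow} has $\int_0^\infty|Q(\theta_t)-V|\,dt\ge N^a$ with high probability.
\end{itemize}
\end{theorem}

Part (b) shows that sampling noise is not the cause of the threshold. In general, Theorem \ref{T:fail} allows either a long delay or a large excursion. In the next section there is no large excursion.

\section{A special case: two states and a tanh network}\label{S:ex}

Take two states $\pm x_0$, and let the next state be uniform regardless of the current state and action. Single out one action $g$, and set
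\[
r(j,x,a)=\one_{a=g}+\one_{x=x_0},\qquad r(J,x)=\one_{x=x_0}.
\]
Let $\sigma=\tanh$, let $w^i$ be standard Gaussian, and let $c^i_j$ be uniform on $[-1,1]$. An \emph{instance} is a choice of $K$, $\gamma$ and the vectors that encode the states and actions, for which the conditions on the problem and network in Assumptions \ref{A:1} and \ref{A:2} hold. It does not depend on $N$ or $J$.

\begin{theorem}\label{T:ex}
(a) For all $K\ge2$, $\gamma\in(0,1]$ and $\rho<\gamma(1+\sqrt K)/2$, there is an instance with $\rho_*>\rho$.

(b) For all $\rho_0\in(1,2)$ and $\varepsilon\in(0,\rho_0-1)$, there is an instance with the following properties.
\begin{enumerate}
\item The infinite-horizon limit equation $\dot h=B(Th-h)$, where $T=T_0$, converges to its Bellman solution from every initial condition.
\item With high probability, the solution of \eqref{ode} with $h_0=Q_0$ has $\int_0^\infty|h_t-V|\,dt\le N^{o(1)}$.
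\item If $N\ge(\rho_0+\varepsilon)^{2J}$, then $\tau\le C\log N$ with high probability.
\item If $N\le(\rho_0-\varepsilon)^{2J}$, then $\tau\ge N^a$ with high probability for every $a<(2-\beta)/4$. The conclusion of Theorem \ref{T:fail}(b) also holds.
\end{enumerate}
\end{theorem}

By part (a), two actions and $\gamma\ge0.83$ can already produce an exponential critical width. In case 4 with $\beta=1$, the error exceeds $\varepsilon_0$ in every window of length $\log^3N$ up to time $N^{1/4-o(1)}$, long after the limit equation has converged.

\section{Proof of Convergence Above the Threshold}\label{S:conv}

We write $X\prec Y$ if, for each $\epsilon>0$, with high probability $|X|\le N^\epsilon Y$ simultaneously for all indices involved. Since $J\prec1$, entrywise bounds pass to norms. Constants $C$ do not depend on $N$ or $J$. Put $\phi_k=Q_k-V$. We have $|V|_\infty\le CJ$, and $\phi_0\prec1$ by Hoeffding's inequality.

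\subsection{Evolution of the kernel}

Let $L_k^j=\eta\sum_{l<k}|d_l^j|$ and $L_k=\sum_jL_k^j$.

\begin{lemma}\label{L:kernel}
Fix $\delta>0$. For all $k$ with $L_k\le N^{1/2-\delta}$,
\begin{itemize}
\item[(a)] $\Theta_k-\bA\prec N^{-1/2}(1+L_k)$;
\item[(b)] $\Theta_k-\Theta_0\prec N^{-1}(1+L_k)^2$;
\item[(c)] $\Theta_k^{jm}\prec N^{-1/2}(1+L_k^j)$ for $j\ne m$;
\item[(d)] $Q_{l+1}-Q_l-\eta\Theta_ld_l\prec\eta^2N^{-1/2}|d_l|^2$ for $l<k$.
\end{itemize}
The exceptional events depend only on $\theta_0$. Parts (a)--(c) also hold for the flow \eqref{flow}, with $L_t^j=\int_0^t|\Phi(Q(\theta_s))^j|\,ds$.
\end{lemma}

\begin{proof}
For $\alpha=(j,\zeta)$ put $f_\alpha(c,w)=c_j\sigma(w\cdot\zeta)$ and $X_\alpha f=\nabla f_\alpha\cdot\nabla f$. In step $l$, each neuron moves by $\eta N^{-1/2}\sum_\alpha d_l(\alpha)\nabla f_\alpha$. Up to step $k$, every $c^i_j$ therefore moves by at most $CN^{-\delta}$ and stays bounded. Hence $|Q_l|_\infty\le C\sqrt N$ and $\eta d_l\prec N^{-1/2}$. Taylor's formula for $Q_l(\alpha)=\sqrt N\la f_\alpha,\nu_l\ra$ gives (d).

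Call $f=X_{\alpha_n}\cdots X_{\alpha_1}\kappa_{\alpha\alpha'}$ a \emph{word} of length $n$. It is a polynomial in at most $n+2$ of the $c_j$, whose coefficients are bounded functions of $w$ with bounded derivatives. For fixed $n$ there are $N^{o(1)}$ words. Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\la f,\nu_0\ra-\E f\prec N^{-1/2},
\end{equation}
and this is the only probabilistic input. By Taylor's formula, for $k'\le k$,
\begin{equation}\label{hier}
\la f,\nu_{k'}\ra=\la f,\nu_0\ra+\frac{\eta}{\sqrt N}\sum_{l<k'}\sum_\alpha d_l(\alpha)\la X_\alpha f,\nu_l\ra+O(N^{-1}),
\end{equation}
because the remainder is $\prec N^{-1}\sum_{l<k}\eta^2|d_l|^2\prec N^{-3/2}L_k\le N^{-1-\delta}$. Consequently every word satisfies
\begin{equation}\label{word}
\la f,\nu_{k'}\ra-\E f\prec N^{-1/2}(1+L_k).
\end{equation}
Words of length zero give (a).

Under $c\mapsto-c$, the function $\kappa$ is even and $f_\alpha$ is odd. So words of length one are odd and have mean zero. Inserting \eqref{word} for these words into \eqref{hier} gives (b).

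For (c), consider the words built on an entry of $\kappa^{jm}$ using only letters $\alpha_i$ from heads other than $j$. Such $X_{\alpha_i}$ commute with the reflection $c_j\mapsto-c_j$. These words are therefore odd in $c_j$ and have mean zero. Let $u_n$ be the maximum of $|\la f,\nu_{k'}\ra|$ over such words of length $n$ and over $k'\le k$. Separating the letters of head $j$ in \eqref{hier}, and using \eqref{hoeff}, we get
\[
u_n\prec N^{-1/2}(1+L_k^j)+N^{-\delta}u_{n+1}.
\]
Each $u_n$ is bounded, so $\lceil1/\delta\rceil$ iterations prove (c). For the flow, \eqref{hier} holds with an integral and without a remainder.
\end{proof}

\subsection{Comparison with the limit equation}

\begin{lemma}\label{L:compare}
Let $\rho\ge1$ and $a,\delta>0$ satisfy $\rho^JN^{2a}\le N^{1/2-\delta}$. Let $k_*$ be the first $k$ with $\|\phi_k\|_\rho>N^a$ or $k\eta>N^a$. On $[0,k_*\eta]$ there is a solution of \eqref{forced} with $\psi_0=\phi_0$ such that
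\[
\|\psi_t-\phi_{\lfloor t/\eta\rfloor}\|_\rho\prec N^{a-1/2},\qquad \|e_t\|_\rho\prec N^{-\delta}\|\psi_t\|_\rho+N^{a-1/2}.
\]
\end{lemma}

\begin{proof}
For $k<k_*$ we have $|d_k^j|\le C(J+\rho^{J-j}N^a)$. Hence $L^j_{k_*}\prec\rho^{J-j}N^{2a}$, and Lemma \ref{L:kernel} applies with $\delta/2$.

In the operator norm induced by $\|\cdot\|_\rho$, the block $(j,m)$ carries the weight $\rho^{j-m}$. Use part (a) of that lemma for $j\le m$ and part (c) for $j>m$. In both cases the weighted block of $\Theta_k-\bA$ is $\prec\rho^JN^{2a-1/2}$. Thus
\begin{equation}\label{weighted}
\|\Theta_k-\bA\|_\rho\prec N^{-\delta}.
\end{equation}
Since $d_k\prec N^{1/2}$ and $\eta\le1/N$, the remainder in part (d) is $\prec\eta N^{-1/2}$.

Let $\xi_k=d_k-\Phi(Q_k)$, and define $n_0=0$ and $n_{k+1}=(1-\eta)n_k+\eta\Theta_k\xi_k$. The martingale differences $\Theta_k\xi_k\one_{k<k_*}$ have $\rho$-norm at most $N^{a+o(1)}$ outside an event that depends only on $\theta_0$. Azuma's inequality and a union bound over polynomially many $k$ give
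\[
\|n_k\|_\rho\prec\sqrt\eta\,N^a\le N^{a-1/2}\qquad(k\le k_*).
\]
Let $\psi$ be the linear interpolation of $\psi_{k\eta}=\phi_k-n_k$. On the $k$-th interval,
\[
\dot\psi_t-\Theta_k\Phi(Q_k)-n_k\prec N^{-1/2}.
\]
The map $\Phi$ vanishes at $V$ and is Lipschitz for $\|\cdot\|_\rho$, uniformly in $J$. So $\|\dot\psi_t\|_\rho\prec N^a$, which gives the first claim. For the second, write
\[
\Theta_k\Phi(Q_k)-\bA\Phi(V+\psi_t)=(\Theta_k-\bA)\Phi(V+\phi_k)+\bA\big(\Phi(V+\phi_k)-\Phi(V+\psi_t)\big)
\]
and use \eqref{weighted} and the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{T:conv}}

We use a weighted version of the Lyapunov function of \cite{SS}. As in that paper, Jensen's inequality and stationarity give
\[
|T_ju-T_jv|_{L^2(\pi)}^2\le\gamma^2\sum_x\pi(x)\max_a|u-v|^2(x,a)\le\gamma^2K|u-v|^2_{L^2(\pi)}.
\]
Put $Y=\frac12\sum_j\rho^{2(j-J)}\psi^j\cdot A^{-1}\psi^j$ and $u_j=\rho^{j-J}|\psi^j|_{L^2(\pi)}$, with $u_J=0$. Along \eqref{forced},
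\[
\dot Y\le\sum_j\Big(\frac{\gamma\sqrt K}{\rho}u_ju_{j+1}-u_j^2\Big)+C\|\psi\|_\rho\|e\|_\rho .
\]
If $\rho>\gamma\sqrt K$, then $\dot Y\le-\omega Y+C\|e\|_\rho^2$ for some $\omega>0$. This proves \eqref{stable}.

Now assume \eqref{stable} and $\rho^{2J}\le N^{1-\delta}$. Apply Lemma \ref{L:compare} with $a=\delta/8$ and with $\delta/4$ in place of $\delta$. Gronwall's inequality absorbs the part of $e$ that is proportional to $\psi$, and yields
\[
\|\phi_k\|_\rho\prec e^{-\omega k\eta/4}+N^{a-1/2}\qquad(k\le k_*).
\]
Hence $k_*\eta>N^a$ with high probability. Finally, $|\phi_k|\le\rho^J\|\phi_k\|_\rho\prec N^{-3\delta/8}$ once $k\eta\ge C\log N$. \qed

\section{Proof of the Spectral Limit}\label{S:spec}

We prove Theorem \ref{T:spec}. For $\lambda\notin\spec(-B)$ we have
\[
\lambda-B(zP-I)=(\lambda+B)\big(I-(z/\gamma)H(\lambda)\big).
\]
Therefore
\begin{equation}\label{Lambda}
\Lambda=\spec(-B)\cup\{\lambda:\varrho(\lambda)\ge q\}.
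\end{equation}
The set $\Lambda$ is compact and $\varrho$ is continuous, so \eqref{Lambda} gives the assertions about the sign of $\max\Real\Lambda$.

\subsection{No eigenvalues away from $\Lambda$}

Put $E=\Theta-\bA$. By Lemma \ref{L:kernel}(a) with $k=0$, we have $E\prec N^{-1/2}$. For $\lambda\notin\spec(-B)$,
\[
\lambda-\Theta G=(I-ER(\lambda))(\lambda-\bA G),\qquad R(\lambda):=G(\lambda-\bA G)^{-1}=\bA^{-1}\big(\lambda(\lambda-\bA G)^{-1}-I\big).
\]
Let $H_j$ be defined like $H$, with $g_{j+1}$ in place of $g$. Back substitution shows that $R$ is block upper triangular. Its diagonal blocks are bounded locally uniformly in $\lambda$, and
\begin{equation}\label{R}
R^{jm}(\lambda)=\lambda A^{-1}H_j\cdots H_{m-1}(\lambda+B)^{-1}\qquad(j<m).
\end{equation}
All but at most $J_0$ of the factors, the last ones, equal $H$. Schur triangularization gives $|H^n|\le Cn^M\max(1,\varrho)^n$. Hence, uniformly on compact sets that avoid $\spec(-B)$,
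\begin{equation}\label{Rbound}
R(\lambda)\prec\max(1,\varrho(\lambda))^J .
\end{equation}

On a compact set disjoint from $\Lambda$ we have $\max\varrho<q$. So, for some $\delta_1\in(0,1/2)$ and all large $N$,
\begin{equation}\label{small}
\max(1,\varrho)^J\le N^{1/2-\delta_1},\qquad ER\prec N^{-\delta_1}.
\end{equation}
Such a set contains no eigenvalue of $\Theta G$. Since $|\Theta G|\le C$ with high probability, the first assertion follows.

\subsection{The loop gain does not cancel}

\begin{lemma}\label{L:anti}
Let $q<\infty$ and $\epsilon\in(0,1/2)$. Let $\lambda_N$ be deterministic points in a fixed compact set that avoids $0$ and $\spec(-B)$, and suppose that $\varrho(\lambda_N)^J=N^{1/2-\epsilon}$. Then, with high probability,
\[
\big|\tr\big((\Theta_0-\bA)R(\lambda_N)\big)\big|\ge N^{-3\epsilon/2}.
\]
\end{lemma}

\begin{proof}
We omit $\lambda_N$ from the notation. The trace is the centered average of $N$ independent copies of
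\[
Y=\sum_j\tr(\kappa^{jj}R^{jj})+\sum_{j<m}c_jc_m\tr(S^1(w)R^{jm}).
\]
By \eqref{Rbound}, $|Y|\le N^{1/2-\epsilon+o(1)}$. By symmetry and independence of the $c_j$, the term with $(j,m)=(0,n)$ is orthogonal to the constants and to all other terms. Thus
\[
\E|Y-\E Y|^2\ge(\E c_0^2)^2\,\E|\tr(S^1(w)R^{0n})|^2 .
\]

The form $X\mapsto\E|\tr(S^1(w)X)|^2$ depends only on $X+X^\top$. By Assumption \ref{A:2}(ii) and the positivity of the density of $w$, it is positive definite on complex symmetric matrices. The matrix $\Psi=(\lambda+B)A=\lambda A+A\Pi A$ is symmetric and bounded. For $1\le n\le J-J_0$, formula \eqref{R} gives $\tr(\Psi R^{0n})=\lambda\tr H^n$. We conclude that
\[
\E|Y-\E Y|^2\ge C^{-1}|\tr H^n|^2\qquad(1\le n\le J-J_0).
\]

We now use Tur\'an's second main theorem \cite[Chapter 5]{Montgomery}. If $z_1,\dots,z_M\in\mathbb C$ have maximal modulus one and $n_0\ge0$ is an integer, then
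\[
\max_{n_0<n\le n_0+M}\Big|\sum_iz_i^n\Big|\ge\Big(\frac{M}{8e(n_0+M)}\Big)^M .
\]
Apply this to the eigenvalues of $H/\varrho$ with $n_0=J-J_0-M$. It gives an admissible $n$ with $|\tr H^n|\ge C^{-1}J^{-M}\varrho^J$.

So the real or the imaginary part of $Y$ has standard deviation $s_N\ge N^{1/2-\epsilon-o(1)}$. By the Berry--Esseen theorem, the probability that its centered average has modulus below $N^{-3\epsilon/2}$ is at most
\[
C\,\frac{N^{1/2-3\epsilon/2}}{s_N}+C\,\frac{\sup|Y|}{s_N\sqrt N}\le N^{-\epsilon/2+o(1)}.\qedhere
\]
\end{proof}

\subsection{Eigenvalues near the boundary}

By compactness it is enough to treat one point $\lambda_0\in\partial\Lambda$.

Suppose first that $\lambda_0\notin\spec(-B)$, so that $q<\infty$. Choose $u>0$ such that the closed disc of radius $5u$ about $\lambda_0$ avoids $\spec(-B)$ and $5u<\varepsilon$. The open disc of radius $u$ about $\lambda_0$ contains a point $\lambda_-\neq0$ with $\varrho(\lambda_-)<q$. The spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem; see \cite[Section 6.4]{Ransford}). By the maximum principle, the disc also contains a point $\lambda_+\ne0$ with $\varrho(\lambda_+)>q$. Join $\lambda_-$ to $\lambda_+$ by a fixed path in this disc that avoids $0$.

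Let $\mathbb D_s$ be the closed disc of radius $s$ about $\lambda_-$. The path lies in $\mathbb D_{2u}$. Choose $u_0<u$ such that $\mathbb D_{u_0}$ is disjoint from $\Lambda$, and let $\delta_1$ be as in \eqref{small} for this disc.

Assume that $\Theta G$ has no eigenvalue in $\mathbb D_{4u}$. Then $\det(I-ER)=e^{f}$ with $f$ holomorphic on $\mathbb D_{4u}$. By \eqref{small}, we can choose the branch with $f\prec N^{-\delta_1}$ on $\mathbb D_{u_0}$. On $\mathbb D_{4u}$ we have $|R|\le C^J$, so $\Real f\le CJ^2$. The Borel--Carath\'eodory inequality gives $|f|\le CJ^2\prec1$ on $\mathbb D_{3u}$. Hadamard's three circles theorem now gives
\begin{equation}\label{three}
f\prec N^{-\delta_2}\ \text{ on }\mathbb D_{2u},\qquad \delta_2=\delta_1\frac{\log(3/2)}{\log(3u/u_0)}\in(0,\delta_1).
\end{equation}

Let $\epsilon=\min(\delta,\delta_2/2)$. For large $N$ we have $\varrho(\lambda_-)^J<N^{1/2-\epsilon}<\varrho(\lambda_+)^J$. So the path contains a deterministic point $\lambda_N$ with $\varrho(\lambda_N)^J=N^{1/2-\epsilon}$. At this point $ER\prec N^{-\epsilon}$, and hence
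\[
\det(I-ER)-1+\tr(ER)\prec N^{-2\epsilon}.
\]
By \eqref{three}, $\tr(ER)\prec N^{-2\epsilon}$. Also $\tr((\Theta-\Theta_0)R)\prec N^{-\delta-\epsilon}\le N^{-2\epsilon}$. Subtracting, we contradict Lemma \ref{L:anti}. All exceptional events were independent of the choice of $\Theta$. So, with high probability, every admissible $\Theta G$ has an eigenvalue within $\varepsilon$ of $\lambda_0$.

Finally, let $\lambda_0\in\spec(-B)$. If $\lambda_0$ is not isolated in $\Lambda$, then every small punctured disc about it meets both $\Lambda$ and its complement. Such a disc contains a boundary point of the type just treated. If $\lambda_0$ is isolated in $\Lambda$, then \eqref{small} holds on a small circle about it. No eigenvalue of $(\bA+sE)G$ crosses this circle as $s$ runs from $0$ to $1$. Since $\lambda_0\in\spec(\bA G)$, the circle encloses an eigenvalue of $\Theta G$. \qed

\section{Proof of the Lower Bounds Below the Threshold}\label{S:fail}

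We prove Theorem \ref{T:fail}. By passing to subsequences, we may assume that $N^{1/(2J)}\to q<\rho_*$. We may also assume that $a>0$.

\subsection{The stochastic algorithm}

We first fix $\varepsilon_0$. For an $\mathcal F_k$-measurable $y\in\mathbb C^{JM}$, write
\[
y^\top d_k=\sum_jy^j(\zeta_{k,j})\,\epsilon_j+\sum_jy^j(\zeta_{k,j})\,(T_jQ_k^{j+1}-Q_k^j)(\zeta_{k,j}).
\]
Here $\epsilon_j$ is $\gamma\max_aQ_k^{j+1}(x_{k,j+1},a)$ minus its conditional mean given $\mathcal F_k$ and $\zeta_{k,j}$. Suppose that $|\phi_k|_\infty\le\varepsilon_0$. The terms of the first sum are martingale differences along the episode. By Assumption \ref{A:2}(iii), its variance is comparable to $|y|^2$ when $\varepsilon_0$ is small. The second sum has variance at most $C\varepsilon_0^2|y|^2$, since the chain mixes geometrically. We can therefore fix $\varepsilon_0<\Delta/2$ such that
\begin{equation}\label{var}
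C^{-1}|y|^2\le\E\big[\,|y^\top\xi_k|^2\mid\mathcal F_k\big]\le C|y|^2\qquad\text{whenever }|\phi_k|_\infty\le\varepsilon_0 .
\end{equation}

By Theorem \ref{T:spec}, there is a constant $s>0$ such that, with high probability, $\Theta_0G$ has an eigenvalue $\lambda$ with $\Real\lambda\ge s$ and $|\lambda|\le C$. Condition on such a $\theta_0$, outside the exceptional event of Lemma \ref{L:kernel}. Let $\ell$ be a unit left eigenvector. Put $X_k=\ell^\top\phi_k$ and $y=\Theta_0\ell$, and note that $C^{-1}\le|y|\le C$.

Call step $k$ \emph{calm} if $|\phi_k|_\infty\le\varepsilon_0$ and $\Err(k\eta)\le2N^a$. At a calm step the greedy actions are optimal, so $\Phi(Q_k)=G\phi_k$. We also have $d_k\prec1$ and $L_{k+1}\prec N^a$. Parts (b) and (d) of Lemma \ref{L:kernel} give
\begin{equation}\label{X}
X_{k+1}=(1+\eta\lambda)X_k+\eta\,y^\top\xi_k+\eta\,o(\sqrt\eta)
\end{equation}
uniformly over calm steps. Here we used $2a-1<-\beta/2$.

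Consider a block of steps $k,\dots,k+n$, where $n=\lceil C_1\eta^{-1}\log N\rceil$. Let $\chi_l=y^\top\xi_l$ at calm steps, and let $\chi_l$ be an independent random sign at all other steps. Define
\[
Z=\eta\sum_{l=0}^{n-1}(1+\eta\lambda)^{-l-1}\chi_{k+l}.
\]
Suppose that the whole block is calm. Then \eqref{X} gives
\[
X_k+Z=(1+\eta\lambda)^{-n}X_{k+n}+o(\sqrt\eta).
\]
The right-hand side is $o(\sqrt\eta)$ if $C_1$ is large enough.

On the other hand, $Z$ is a sum of martingale differences, with $|\chi_l|\le N^{o(1)}$. By \eqref{var} and the Burkholder--Rosenthal inequality, conditionally on the past at step $k$,
\[
\E|Z|^2\ge\eta/C,\qquad \E|Z|^4\le C\eta^2 .
\]
Thus $\E|X_k+Z|^2\ge|X_k|^2+\eta/C$ and $\E|X_k+Z|^4\le C(|X_k|^2+\eta)^2$. By the Paley--Zygmund inequality, $|X_k+Z|^2\ge\eta/(2C)$ with conditional probability at least some constant $p_0>0$. So each block is calm with conditional probability at most $1-p_0$.

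A time window of length $\log^3N$ contains at least $C^{-1}\log^2N$ disjoint blocks. It is calm with probability at most $\exp(-C^{-1}\log^2N)$. If $\Err(\tau)<N^a$, then $\tau<N^a$ and the window that starts at $\tau$ is calm. A union bound over the $N^{a+\beta}+1$ possible starting steps proves (a).

\subsection{The noise-free flow}

The vector field in \eqref{flow} is locally Lipschitz. The $c^i$ grow at most exponentially, and they control the speed of the $w^i$, so solutions are global.

Suppose that $\int_0^\infty|Q(\theta_t)-V|\,dt<N^a$. Then $L_\infty\prec N^a$, so the orbit has finite length. It converges to a point $\theta_\infty$ with $Q(\theta_\infty)=V$. Lemma \ref{L:kernel}(b) gives $\Theta_\infty-\Theta_0\prec N^{2a-1}$, and $2a-1<-1/2$. By Theorem \ref{T:spec}, outside an event of vanishing probability, the Jacobian at $\theta_\infty$ has an eigenvalue with positive real part.

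Convergence to such an equilibrium has probability zero, by the standard argument of \cite{Lee}. The field is smooth near the equilibrium, by Assumption \ref{A:2}(i). The center-stable manifold theorem \cite[Theorem III.7]{Shub} gives a neighborhood such that all forward orbits remaining in it lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The time-$n$ maps of the flow are locally bi-Lipschitz, so preimages of null sets are null. Since $\theta_0$ has a density, this proves (b). \qed

\section{Proof for the Two-State Problem}\label{S:exproof}

We prove Theorem \ref{T:ex}. Since $V^j(x,a)$ equals $r(j,x,a)$ plus a constant, Assumption \ref{A:2}(i),(iii) holds with $\Delta=1/4$.

\subsection{Construction of the inputs}

Fix $b_0\in(0,1)$ and a sign. In $L^2$ of the uniform law on $\mathcal A$, let $v$ be the unit vector proportional to $\one\pm\sqrt K\,\one_g$. Both summands are unit vectors, so the projection of $\one$ onto $v$ is $(\one\pm\sqrt K\,\one_g)/2$.

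Choose action vectors in $\R^K$ with the positive definite Gram matrix
\[
a\cdot a'=b_0K\,\one_{a=a'}+(1-b_0)v(a)v(a').
\]
Choose a scalar $x_0\neq0$ such that no two of the inputs $(\pm x_0,a)$ are orthogonal. Any three inputs are linearly independent, because the action vectors are. Finally, multiply all inputs by a small number $\iota>0$. Lemma \ref{L:span} applies, so this is an instance.

The Gaussian law is isotropic. Hence $B$ commutes with the exchange of the two states and with permutations of the actions other than $g$. It therefore preserves the space spanned by $\one$ and $\one_g$. In terms of the unscaled inputs,
\[
A_{\zeta\zeta'}=\iota^2(1+\E c_0^2)\,\zeta\cdot\zeta'+O(\iota^4).
\]
On this two-dimensional space, a multiple of $B$ thus tends to $b_0I+(1-b_0)v\otimes v$ as $\iota\to0$.

Let $b_1>b_2>0$ be the eigenvalues of $B$ on this space, and put $b=b_2/b_1$. Let $\chi$ be the projection of $\one$ onto the $b_1$-eigenvector. It takes a value $\chi_g$ at the action $g$ and a value $\chi_o$ at all other actions. As $\iota\to0$,
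\[
b\to b_0,\qquad\chi_o\to\tfrac12,\qquad\chi_g\to\tfrac12(1\pm\sqrt K).
\]

Let $F_i$ be causal convolution with $b_ie^{-b_it}$. Its transfer function is $\hat F_i(\lambda)=b_i/(\lambda+b_i)$. Define
\[
U=\gamma\big(\chi_oF_1+(1-\chi_o)F_2\big),\qquad D=\vartheta(F_1-F_2),\qquad\vartheta=\gamma(\chi_o-\chi_g).
\]
We have $Pu=\big(\frac12\sum_xu(x,g)\big)\one$. So $H(\lambda)$ has rank at most one, and
\begin{equation}\label{gain}
\varrho(\lambda)=\gamma\big|\chi_g\hat F_1(\lambda)+(1-\chi_g)\hat F_2(\lambda)\big|=|\hat U(\lambda)-\hat D(\lambda)| .
\end{equation}

For part (a), take the plus sign and $\lambda=i\sqrt{b_1b_2}$. Let $\iota\to0$ and then $b_0\to0$. Then $\hat F_1\to1$ and $\hat F_2\to0$, so $\varrho(\lambda)\to\gamma(1+\sqrt K)/2$. This proves (a).

For part (b), take the minus sign, so that $\vartheta\to\gamma\sqrt K/2$. From
\begin{equation}\label{Dhat}
\hat D(\lambda)=\frac{\vartheta(b_1-b_2)\lambda}{(\lambda+b_1)(\lambda+b_2)}
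\end{equation}
we see that the maximum of $|\hat D|$ on the imaginary axis is $\rho_D:=\vartheta(1-b)/(1+b)$. Choose $b_0$ with $\rho_0(1+b_0)<2$. Define $\gamma$ by
\[
\gamma\sqrt K\,(1-b_0)=2\rho_0(1+b_0),
\]
so that $\rho_D\to\rho_0$ as $\iota\to0$. Taking $K$ large and then $\iota$ small, we can arrange that
\begin{equation}\label{par}
0<\chi_o<1,\quad\gamma<\tfrac13,\quad\rho_D<2,\quad\gamma+\tfrac12(1+b)\rho_D<1,\quad|\rho_D-\rho_0|+\gamma<\varepsilon .
\end{equation}
Then $U$ has a nonnegative kernel of total mass $\gamma$. By \eqref{gain}, $\rho_*\ge\rho_D-\gamma>\rho_0-\varepsilon$.

\subsection{Analysis of the limit equation}

For a solution of \eqref{forced}, put $m_J=0$ and
\[
m_j=\frac12\sum_x\max\Big(\psi^j(x,g),\ \max_{a\ne g}\psi^j(x,a)-1\Big).
\]
Equation \eqref{forced} becomes $\dot\psi^j=B(\gamma m_{j+1}\one-\psi^j)+e^j$. By Duhamel's formula, the response of $\psi^j$ to $m_{j+1}$ is $(U-D)m_{j+1}$ at the action $g$, and $Um_{j+1}$ at the other actions. Hence
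\begin{equation}\label{rec}
m_j=Um_{j+1}-\min(Dm_{j+1},1)+v_j,\qquad |v_j(t)|\le\Big|e^{-tB}\psi_0^j+\int_0^te^{-(t-s)B}e_s^j\,ds\Big|_\infty .
\end{equation}
Let $\|\cdot\|$ be the norm of $L^2([0,t],e^{\omega s}ds)$, with $\omega\ge0$ small, and put $I_j=|\psi_0^j|^2+\|e^j\|^2$. The inequalities of Young and Cauchy--Schwarz give
\begin{equation}\label{duh}
\|v_j\|^2\le CI_j,\qquad e^{\omega t}|\psi_t^j|^2+\|\psi^j\|^2\le C\big(I_j+\|m_{j+1}\|^2\big).
\end{equation}

\emph{Step 1: equation \eqref{ode} is $\rho$-stable for every $\rho>\gamma+\rho_D$.} By Plancherel's theorem, for small $\omega>0$ the operator norms of $U$ and $D$ sum to at most some $\rho'<\rho$. By \eqref{rec},
\[
\|m_j\|\le\rho'\|m_{j+1}\|+\|v_j\|.
\]
Multiply by $\rho^{j-J}$ and take the $\ell^2$ norm in $j$. This gives $\sum_j\rho^{2(j-J)}\|m_j\|^2\le C\sum_j\rho^{2(j-J)}I_j$. Now \eqref{duh} gives \eqref{stable}.

\emph{Step 2: large errors are not amplified.} Take $\omega=0$. We claim that
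\begin{equation}\label{tame}
|\psi_t|^2+\int_0^t|\psi_s|^2ds\le C\Big(|\psi_0|^2+Jt+\int_0^t|e_s|^2ds\Big).
\end{equation}
The reason is that the maximum over actions keeps only one sign of the oscillation. Let $m\ge0$, and put $f=F_1m\ge0$ and $y=F_2f\ge0$. By \eqref{Dhat}, $Dm=(1+b)\rho_D(f-y)$. Since $\dot y=b_2(f-y)$ and $y(0)=0$, we have $\int_0^t(f-y)y\ge0$. Also $(f-y)^-\le y$. Therefore
\[
\|(f-y)^-\|^2\le\int_0^t(f-y)^-y\le\int_0^t(f-y)^+y\le\tfrac14\|f\|^2\le\tfrac14\|m\|^2 .
\]
So $\|(Dm)^-\|\le\frac12(1+b)\rho_D\|m\|$ for $m\ge0$.

Now use $-1\le-\min(Dm,1)\le(Dm)^-$ and the positivity of $U$ in \eqref{rec}. We obtain
\begin{align*}
\|m_j^-\|&\le\gamma\|m_{j+1}^-\|+\sqrt t+\|v_j\|,\\
\|m_j^+\|&\le\big(\gamma+\tfrac12(1+b)\rho_D\big)\|m_{j+1}^+\|+\rho_D\|m_{j+1}^-\|+\|v_j\|.
\end{align*}
Take $\ell^2$ norms in $j$, first in the upper inequality and then in the lower one. By \eqref{par}, $\sum_j\|m_j\|^2\le C(Jt+\sum_jI_j)$. Then \eqref{duh} proves \eqref{tame}.

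\emph{Step 3: the infinite horizon.} The same reduction gives
\[
m=Um-\min(y,1)+v,\qquad y=Dm,
\]
with $v\in L^2(0,\infty)$. By \eqref{Dhat},
\[
\dot y+(b_1+b_2)y+b_1b_2\int_0^ty=\vartheta(b_1-b_2)m,\qquad y(0)=0 .
\]
Multiplying by $y$ and integrating gives $\|y\|^2\le\rho_D\int_0^tmy$. Since $y\min(y,1)\ge0$, it follows that $\|y\|\le\rho_D\|Um+v\|$. Hence
\[
\|m\|\le(1+\rho_D)(\gamma\|m\|+\|v\|).
\]
By \eqref{par}, $(1+\rho_D)\gamma<1$, so $m\in L^2(0,\infty)$. Duhamel's formula then shows that the error tends to zero. This is property 1.

\subsection{Combining the results}

For property 2, use \eqref{tame} with $e=0$ on $[0,CJ]$. On $[CJ,\infty)$, use the bound $|\psi_t|\le C\rho^Je^{-\omega t/2}|\psi_0|$ from Step 1. Both contributions are $\prec1$.

For property 3, choose $\rho\in(\gamma+\rho_D,\rho_0+\varepsilon)$. Then $\rho^{2J}\le N^{1-\delta}$ for some $\delta>0$, and Theorem \ref{T:conv} applies.

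For property 4, note that $N^{1/(2J)}\le\rho_0-\varepsilon<\rho_*$, so Theorem \ref{T:fail} applies. Let $0<a<a'<(2-\beta)/4$. Use Lemma \ref{L:compare} with $\rho=1$, exponent $a'$ and $\delta=1/2-2a'$. In \eqref{tame}, the part of $e$ proportional to $\psi$ is absorbed by the left-hand side. This leaves
\[
|\psi_t|^2+\int_0^t|\psi_s|^2ds\prec1+t\qquad(t\le k_*\eta).
\]
So $\phi_k\prec N^{a'/2}$ for $k\le k_*$, and hence $k_*\eta>N^{a'}$ with high probability. By the Cauchy--Schwarz inequality, $\Err(N^a)\prec N^a$. Theorem \ref{T:fail}(a) gives $\Err(\tau)\ge N^{a'}$ with high probability. Therefore $\tau>N^a$ with high probability. \qed

\section{Proof of the Spanning Property: Lemma \ref{L:span}}\label{S:span}

Suppose that a symmetric matrix $Y$ is orthogonal to every $S^1(w)$. Then
\[
\sum_{\zeta,\zeta'}Y_{\zeta\zeta'}\,(\zeta\cdot\zeta')\operatorname{sech}^2(w\cdot\zeta)\operatorname{sech}^2(w\cdot\zeta')=0 .
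\]
By analytic continuation, this holds for complex $w$ off the polar hyperplanes.

Fix $\zeta$. Choose a point with $w\cdot\zeta=i\pi/2$ that lies on no polar hyperplane of another input. Along a generic line through this point, only the term $(\zeta,\zeta)$ can have a pole of order four. So $Y_{\zeta\zeta}=0$ for every $\zeta$.

Next fix $\zeta\neq\zeta'$. Every third input is linearly independent of these two. We can therefore choose a point with $w\cdot\zeta=w\cdot\zeta'=i\pi/2$ that lies on no polar hyperplane of another input. The pole of order four now gives $Y_{\zeta\zeta'}\,\zeta\cdot\zeta'=0$. Hence $Y=0$, which proves the spanning property.

Finally, $S^0(w)$ and $S^1(w)$ are positive semidefinite. If $u\cdot Au=0$, then $u\cdot S^1(w)u=0$ for all $w$. Taking $Y=uu^\top$ shows that $u=0$. \qed

\section{Conclusion}\label{S:end}

A shared hidden layer closes a weak feedback loop around the chain of heads in a finite-horizon Q-network. For linear stability, the network behaves like an infinite-horizon network with complex discount factors of modulus up to $\gamma N^{-1/(2J)}$. The unconditional stability of the limit equation can therefore cost a width exponential in the horizon. This cost is incurred by the actual algorithm, from its usual initialization.

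Two questions remain open. First, the critical base $\rho_*^2$ is exact for each nondegenerate problem, but our bounds place its worst case only between $\gamma^2(1+\sqrt K)^2/4$ and $\gamma^2K$. Second, our lower bounds stop when the accumulated error reaches $N^{1/4}$, where the motion of the kernel may compete with its initial fluctuation. We do not know whether training eventually decouples the heads and restores stability.

\end{document}
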